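# Testing Calibration in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Jambulapati, Tian, and Yang [HJTY24] introduced tolerant calibration testing and solved it by estimating the *lower distance to calibration* to additive error $\varepsilon$ from $O(\varepsilon^{-2})$ samples. We ask how much memory this task needs. Existing approaches solve a linear program over the stored samples, or over a histogram with $\Omega(1/\varepsilon)$ bins.

We show that $O(\log\frac1\varepsilon)$ bits suffice with $\widetilde O(\varepsilon^{-2})$ samples, and that $\mathrm{polylog}\frac1\varepsilon$ bits suffice with the optimal $O(\varepsilon^{-2})$ samples. For a dataset that arrives in worst-case order, we show that the space complexity is $\widetilde\Theta(\varepsilon^{-2/3})$ for randomized algorithms and $\widetilde\Theta(\varepsilon^{-1})$ for deterministic ones. Our algorithms rest on a structure theorem for optimal recalibration plans. It reduces the linear program to a few scalar recurrences, which can be simulated without storing their coefficients.

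## 1 Introduction

A binary predictor is described by the joint distribution $\mathcal D$ of its prediction $v\in[0,1]$ and the outcome $y\in\{0,1\}$. It is *calibrated* if $\mathbb E[y\mid v]=v$. Błasiok, Gopalan, Hu, and Nakkiran [BGHN23] proposed measuring miscalibration by how far the predictions must move to become calibrated.

**Definition 1** (Lower distance to calibration). The quantity $\underline{\mathsf{dCE}}(\mathcal D)$ is the infimum of $\mathbb E|u-v|$ over random triples $(u,v,y)\in[0,1]^2\times\{0,1\}$ with $(v,y)\sim\mathcal D$ and $\mathbb E[y\mid u]=u$.

The *$(\varepsilon_1,\varepsilon_2)$-tolerant calibration testing* problem of [HJTY24] is to distinguish $\underline{\mathsf{dCE}}(\mathcal D)\ge\varepsilon_1$ from $\underline{\mathsf{dCE}}(\mathcal D)\le\varepsilon_2$, with probability $\frac23$. That work shows that $\Theta((\varepsilon_1-\varepsilon_2)^{-2})$ samples are necessary and sufficient when $\varepsilon_1\le\frac12$, and studies running time. It also remarks that seeing only $(v,y)$, and not the features, saves memory. This leads to our question.

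> *How much must a calibration tester remember?*

The usual summary of a predictor's record is a reliability histogram. With $O(1/\varepsilon)$ bins, it determines $\underline{\mathsf{dCE}}$ to within $\varepsilon$. It is not clear that less could suffice, since Definition 1 optimizes over a whole transport plan whose constraints couple distant predictions.

### 1.1 Our results

For independent samples, the histogram can be replaced by a constant number of registers.

**Theorem 1** (Informal, see Theorem 4 and Corollary 1). *One can estimate $\underline{\mathsf{dCE}}(\mathcal D)$ to within $\varepsilon$, and hence solve tolerant calibration testing with gap $\Theta(\varepsilon)$, using either*

- *$O(\log\frac1\varepsilon)$ bits and $\widetilde O(\varepsilon^{-2})$ samples, or*
- *$\mathrm{polylog}\frac1\varepsilon$ bits and $O(\varepsilon^{-2})$ samples.*

The first memory bound is, up to a constant, what it takes to count the samples.

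A prediction log need not be in random order, so we also consider fixed datasets presented adversarially. The goal is then to estimate $\underline{\mathsf{dCE}}$ of the empirical distribution. Histograms are suboptimal here too, but only by a polynomial factor.

**Theorem 2** (Informal, see Theorem 5). *For a dataset in arbitrary order, one pass and $\widetilde O(\varepsilon^{-2/3})$ bits suffice.*

**Theorem 3** (Informal, see Theorem 6). *For a dataset in arbitrary order and any constant number of passes, randomized algorithms need $\Omega(\varepsilon^{-2/3})$ bits, and deterministic algorithms need $\Omega(\varepsilon^{-1})$ bits.*

To our knowledge, no estimator with $o(1/\varepsilon)$ memory was known in either model. We have not optimized logarithmic factors. In particular, we leave open whether $O(\log\frac1\varepsilon)$ bits and $O(\varepsilon^{-2})$ samples are achievable together.

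### 1.2 Our techniques

We first cut $[0,1]$ at $\frac12$. Once we fix the mass of each label that ends up in the left half, the two halves decouple. These two masses can be found by a convex search.

Within a half, complementary slackness severely restricts the directions in which the labels move. As a result, the optimal plan stays on one side of a *barrier* from an explicit one-parameter family, and the barrier determines its cost (Lemma 3).

We next encode calibrated distributions by their integrated distribution functions. Whether a barrier admits a calibrated distribution then becomes a question about the final value of a scalar recurrence. This recurrence can amplify errors by a factor of about $1/\varepsilon$, so we do not try to follow its exact solution. We show instead that any approximate solution can be rounded to a calibrated plan by taking a convex minorant (Lemma 4). Proving soundness by rounding follows [HJTY24], although the rounding is different.

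Each step of the recurrence is a Lipschitz function of three cumulative statistics of the data. If we replace the steps by nearly unbiased estimates, the random errors form a martingale, as in randomized Euler schemes [Ste90]. For independent samples, we obtain such estimates by randomized multilevel Monte Carlo [Gil08, RG15, BG15]. For worst-case streams, we use the suffix-counting estimator of Alon, Matias, and Szegedy [AMS99]. In both cases a coarse histogram reduces the variance. In the worst-case model, $k$ bins and $k$ suffix counters give error $\widetilde O(k^{-3/2})$, which explains the exponent $\frac23$.

### 1.3 Related work

The closest work is [HJTY24], which builds on the linear program and sample bounds of [BGHN23]. Wang and Yang [WY26] give a polynomial-time, high-accuracy algorithm for $\underline{\mathsf{dCE}}$. Gopalan, Stavropoulos, Talwar, and Tankala [GSTT26] characterize it as an earth mover's distance. Qiao [Qia26] studies the hardness of the feature-dependent distance. These works do not aim at small memory.

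Constant-factor approximation is easier than our problem. The $\ell_1$ variant of the measure of Hartline, Hu, and Wu [HHW25] is within a factor $3$ of $\underline{\mathsf{dCE}}$. It is an $\ell_1$ norm of a linear function of the data, so Indyk's sketch [Ind06] applies to it. Such a surrogate does not give a tolerant tester when $\varepsilon_1/\varepsilon_2$ is close to $1$.

Memory-bounded distribution testing is studied in [DGKR19], and entropy estimation with a constant number of words in [ABIS19, AMNW22]. Streaming estimators of one-dimensional Wasserstein distances appear in [BC25, Ngu25]. There both distributions are given, whereas we must optimize over one of them.

## 2 Preliminaries

An algorithm reads pairs $(v,y)$ one at a time and may toss fresh coins. We count all of its working memory, including that used after the stream ends. Our algorithms read only $O(\log\frac1\varepsilon)$ leading bits of each $v$. For a fixed dataset, the length $n$ is known. The notation $\widetilde O$ hides factors polylogarithmic in $1/\varepsilon$ and $n$. Inequalities, minima, and maxima of vectors are coordinatewise.

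**Fact 1** ([GSTT26]). *$\underline{\mathsf{dCE}}(\mathcal D)$ equals the earth mover's distance from $\mathcal D$ to the set of calibrated distributions, for the metric $|v-v'|+|y-y'|$. In particular, it is $1$-Lipschitz in that distance.*

**Fact 2** ([BGHN23, Lemma 7.11]). *Let $U\supseteq\{0,1\}$ be a finite $\frac\delta2$-cover of $[0,1]$. Define $\underline{\mathsf{dCE}}^U$ by requiring $u\in U$ in Definition 1. Then $\underline{\mathsf{dCE}}\le\underline{\mathsf{dCE}}^U\le\underline{\mathsf{dCE}}+\delta$.*

Throughout Sections 3 and 4, $N=2^L\ge2$ is a power of two, and
$$\delta=\frac1{2N},\qquad t_i=i\delta,\qquad U=\{t_0,\dots,t_{2N}\}.$$
We round each prediction to the nearest of $t_1,\dots,t_{2N-1}$, and keep the name $\mathcal D$. By Facts 1 and 2, it suffices to estimate $\underline{\mathsf{dCE}}^U(\mathcal D)$ to within $O(\delta)$ and then take $N=\Theta(1/\varepsilon)$.

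For a label $b\in\{0,1\}$, let $p_b=\Pr[y=b]$ and $F_b(i)=\Pr[v\le t_i,\ y=b]$. Write $F=(F_0,F_1)$. For $0\le i<N$, define
$$P(i)=\mathbb E\Big[\frac{v}{1-v}\,\mathbb 1(v\le t_i,\ y=0)\Big],\qquad Z(i)=\big(F_0(i),F_1(i),P(i)\big).$$
Thus $P(i)$ is the mass of ones needed to calibrate the zeros in $[0,t_i]$ without moving those zeros. Note that $Z(0)=0$. For a sequence of vectors $A$, we write
$$\langle A\rangle=\delta\sum_{i=0}^{N-1}\|A(i)\|_1.$$
The *reflection* of $\mathcal D$ is the law of $(1-v,1-y)$.

## 3 Lower distance to calibration via sweeps

In this section we reduce estimation to $O(L^3)$ scalar recurrences. Section 3.1 splits the problem into two halves, and Section 3.2 describes the optimal plans within a half. Section 3.3 gives the rounding argument, and Section 3.4 assembles the reduction.

### 3.1 Splitting at one half

For $\nu=(\nu_0,\dots,\nu_N)\ge0$, let
$$G^\nu(i)=\sum_{j\le i}\nu_j\,(1-t_j,\ t_j).$$
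These are the cumulative label masses of the calibrated measure with mass $\nu_j$ at $t_j$. The possible values of $G^\nu(N)$ form the cone $\mathcal C=\{\gamma:\gamma_0\ge\gamma_1\ge0\}$. For $\gamma\in\mathcal C$, call $\nu$ *feasible* if $G^\nu(N)=\gamma$, and define
$$H(\gamma)=\min_{\nu\text{ feasible}}\langle F-G^\nu\rangle,\qquad z(\gamma)=\frac{\gamma_0-\gamma_1}{2}.$$
Every feasible $\nu$ satisfies
$$\langle G^\nu\rangle=\sum_j\nu_j\big(\tfrac12-t_j\big)=z(\gamma).\tag{1}$$
Let $H'$ denote the function $H$ for the reflection of $\mathcal D$.

**Lemma 1.** *The functions $H$ and $H'$ are convex and $O(1)$-Lipschitz on $\mathcal C$. Moreover,*
$$\underline{\mathsf{dCE}}^U(\mathcal D)=\min_{\gamma\in T(p)}\ H(\gamma)+H'(p_1-\gamma_1,\ p_0-\gamma_0),\tag{2}$$
*where $T(p)=\{\gamma:\rho\le\gamma_0\le p_0,\ 0\le\gamma_1\le\gamma_0-\rho\}$ and $\rho=\max(p_0-p_1,0)$.*

*Proof.* A triple $(u,v,y)$ is specified by the law $\nu$ of $u$ and, for each label, a coupling of $v$ with $u$. Optimal transport on the line costs the $L_1$ distance between distribution functions. Hence $\underline{\mathsf{dCE}}^U$ is the minimum of $\delta\sum_{i<2N}\|F(i)-G^\nu(i)\|_1$ over nonnegative $\nu$ on all of $U$ with $G^\nu(2N)=p$.

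Split $\nu$ at $t_N=\frac12$, dividing the atom there arbitrarily, and let $\gamma$ be the label masses of the left part. The terms with $i<N$ form the objective of $H$. For $i\ge N$, write $F-G^\nu=(p-G^\nu)-(p-F)$. After reflection, these terms form the objective of $H'$. The two arguments in (2) lie in $\mathcal C$ exactly when $\gamma\in T(p)$. This proves (2).

Convexity follows by averaging feasible solutions. For the Lipschitz bound, we turn any $\nu$ feasible for $\gamma$ into some $\nu'$ feasible for $\gamma'$, with $\langle G^\nu-G^{\nu'}\rangle=O(\|\gamma-\gamma'\|_1)$. If $\gamma=0$, any feasible $\nu'$ works by (1). Otherwise, rescaling $\nu$ to total mass $\tau=\gamma_0'+\gamma_1'$ changes each $G^\nu(i)$, for $i\le N$, by at most $\|\gamma-\gamma'\|_1$. So we may assume $\gamma_0+\gamma_1=\tau$.

If $\gamma_1'>\gamma_1$, set $\theta=z(\gamma')/z(\gamma)$, and let $\nu'$ be $\theta\nu$ plus mass $(1-\theta)\tau$ at $t_N$. By (1), the change is $(1-\theta)z(\gamma)=\gamma_1'-\gamma_1$.

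If $\gamma_1'<\gamma_1$, set $\theta=\gamma_1'/\gamma_1$, and let $\nu'$ be $\theta\nu$ plus mass $(1-\theta)\tau$ at $t_0$. The change is
$$(1-\theta)\,\delta\sum_{i<N}\Big(\sum_{j>i}\nu_j+2G_1^\nu(i)\Big)\le2(1-\theta)\gamma_1=2(\gamma_1-\gamma_1').\qquad\square$$

### 3.2 Structure of optimal plans

Fix $\gamma\in\mathcal C$ with $\gamma_0\le1$, and write $z=z(\gamma)$. Let $\bar F(i)=\min(F(i),\gamma)$ for $i<N$, and let $\bar F(N)=\gamma$. A feasible $\nu$ has $G^\nu\le\gamma$, so
$$\langle F-G^\nu\rangle=\langle F-\bar F\rangle+\langle\bar F-G^\nu\rangle.\tag{3}$$

In this subsection, $\nu$ is an optimal solution and $G=G^\nu$. The net rightward flow of label $y$ from $i$ to $i+1$ is $e_y(i)=\bar F_y(i)-G_y(i)$, with $e_y(-1)=e_y(N)=0$. The support points reached by rightward and by leftward flow are
$$\mathcal R_y=\{j:\nu_j>0,\ e_y(j-1)>0\},\qquad\mathcal L_y=\{j:\nu_j>0,\ e_y(j)<0\}.$$

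**Lemma 2.** *The following hold.*

*(a) If $e_y(i)>0$, the first support point $j>i$ of $\nu$ exists and lies in $\mathcal R_y$. If $e_y(i)<0$, the last support point $j\le i$ exists and lies in $\mathcal L_y$.*

*(b) If $j\in\mathcal L_1$ and $j'\in\mathcal R_0$, then $j<j'$.*

*(c) At least one of $\mathcal L_0$ and $\mathcal R_0$ is empty.*

*(d) If $j\in\mathcal L_0$ and $j'\in\mathcal R_1$, then $j'\le j+1$.*

*Proof.* Part (a) holds because $e_y(j)\ge e_y(j-1)$ whenever $\nu_j=0$, and $e_y$ vanishes at $-1$ and $N$.

By (3), the pair $(e,\nu)$ minimizes $\delta\sum_{y,i}|e_y(i)|$ subject to $\nu\ge0$ and
$$e(j)-e(j-1)+\nu_j(1-t_j,t_j)=\bar F(j)-\bar F(j-1)\qquad(0\le j\le N),$$
where $\bar F(-1)=0$. Let $r_y(j)$ be optimal dual variables for these constraints, and put
$$r_y'(i)=\frac{r_y(i+1)-r_y(i)}\delta,\qquad h(j)=(1-t_j)r_0(j)+t_jr_1(j),\qquad w=r_1-r_0.$$
Dual feasibility says $|r_y'|\le1$ and $h\le0$. Complementary slackness says that $h(j)=0$ when $\nu_j>0$, and that $r_y'(i)=-\operatorname{sign}e_y(i)$ when $e_y(i)\ne0$.

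Direct expansion gives
$$\begin{aligned}
\delta^{-1}\big(h(j+1)-h(j)\big)&=w(j)+(1-t_{j+1})\,r_0'(j)+t_{j+1}\,r_1'(j),\\
\delta^{-1}\big(h(j)-h(j-1)\big)&=w(j)+(1-t_{j-1})\,r_0'(j-1)+t_{j-1}\,r_1'(j-1).
\end{aligned}$$
At a support point $j$, the first expression is nonpositive and the second is nonnegative, whenever they are defined. Therefore
$$\begin{aligned}
j\in\mathcal R_0&\Rightarrow w(j)\ge1-2t_{j-1},&\qquad j\in\mathcal L_1&\Rightarrow w(j)\le1-2t_{j+1},\\
j\in\mathcal R_1&\Rightarrow w(j)\ge2t_{j-1}-1,&j\in\mathcal L_0&\Rightarrow w(j)\le2t_{j+1}-1.
\end{aligned}$$
The bound for $\mathcal L_0$ is strict unless $r_1'(j)=-1$. Also, each increment $w(i+1)-w(i)=\delta(r_1'(i)-r_0'(i))$ lies in $[-2\delta,2\delta]$.

For (b), the sequence $w(i)+2t_i$ is nondecreasing. It is below $1$ on $\mathcal L_1$ and above $1$ on $\mathcal R_0$.

For (c), suppose $j\in\mathcal L_0$ and $j'\in\mathcal R_0$. Since $t_j,t_{j'}\le\frac12$,
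$$2|t_j-t_{j'}|\ge w(j')-w(j)\ge2-2t_j-2t_{j'}\ge2|t_j-t_{j'}|.$$
Equality holds throughout, so $\max(j,j')=N$. As $j<N$, we have $j'=N$, and $w$ increases by $2\delta$ at every step from $j$ to $N$. This contradicts $r_0'(j)=1$.

For (d), $r_0'(j)=1$ gives $w(j+1)\le w(j)$, with strict inequality if $r_1'(j)=-1$. Thus $w(j+1)<2t_{j+1}-1$ in all cases. Similarly, $r_1'(j'-1)=-1$ gives $w(j'-1)\ge w(j')\ge2t_{j'-1}-1$. Since $w(i)-2t_i$ is nonincreasing, $j'-1<j+1$. $\square$

We now define the barriers. For $m\in\{0,\dots,2N\}$ and $0\le i<N$, let
$$\begin{aligned}
K^{+,m}(i)&=\Big(\bar F_0(i),\ \max\big\{\bar F_1(i),\ \min(P(i),\gamma_1,m\delta)\big\}\Big),\\
K^{-,m}(i)&=\begin{cases}\big(\bar F_0(i),\ \min(\bar F_1(i),P(i))\big)&\text{if }i<m,\\ \bar F(i)&\text{if }i\ge m.\end{cases}
\end{aligned}$$
For a sign $\sigma\in\{+,-\}$, identified with $\pm1$, define
$$\mathrm{cost}^\sigma(m)=\langle F-\bar F\rangle+\sigma\big(2\langle K^{\sigma,m}\rangle-\langle\bar F\rangle-z\big).$$
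Each barrier is nondecreasing in $i$, lies between $0$ and $\gamma$, vanishes at $i=0$, and satisfies $\sigma(K^{\sigma,m}-\bar F)\ge0$. Both $\sigma K^{\sigma,m}$ and $\mathrm{cost}^\sigma(m)$ are nondecreasing in $m$.

**Lemma 3** (Structure). *There are $\sigma$ and $m$ such that $\sigma(K^{\sigma,m}(i)-G(i))\ge0$ for all $i<N$, and $\mathrm{cost}^\sigma(m)\le H(\gamma)+2\delta$.*

*Proof.* By (1) and (3), the formula for $\mathrm{cost}^+$ equals $H(\gamma)$ if the barrier is replaced by $\max(\bar F,G)$. The same holds for $\mathrm{cost}^-$ with $\min(\bar F,G)$. We show that one of these two sequences is nearly a barrier.

We will use the following observation:
$$\text{if }e_0(0)=\dots=e_0(i)=0,\text{ then }G_1(i)=\min(P(i),\gamma_1).\tag{4}$$
Indeed, the increment of $G_1$ at $j$ is $t_j/(1-t_j)$ times that of $G_0$, and the increments of $\bar F_0$ before $N$ are at most those of $F_0$. So $G_1(i)\le P(i)$, with equality if $F_0(i)\le\gamma_0$. If instead $F_0(i)>\gamma_0$, then $G_0(i)=\gamma_0$. In that case $\nu$ vanishes after $i$, and $G_1(i)=\gamma_1$. As $G_1\le\gamma_1$ always, (4) follows.

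*Case 1: $\mathcal L_0=\emptyset$.* Lemma 2(a) gives $G_0\le\bar F_0$. If also $\mathcal L_1=\emptyset$, then $G\le\bar F=K^{+,0}$, and we are done. Otherwise, let $a=\max\mathcal L_1$ and $x=G_1(a)\le\gamma_1$. We claim that
$$\max(\bar F_1,G_1)=\max\big(\bar F_1,\min(P,x)\big).\tag{5}$$

For $i<a$, Lemma 2(a) and (b) rule out $e_0(i)>0$, so $e_0(i)=0$. By (4) and $G_1(i)\le x\le\gamma_1$, we get $G_1(i)=\min(P(i),x)$.

Since $e_0(a)\ge0$, the increments of $G_0$ through $a$ are at most those of $F_0$. Hence $x\le P(a)$, and $\min(P(i),x)=x\le G_1(i)$ for $i\ge a$. If such an $i$ has $G_1(i)>\bar F_1(i)$, the last support point up to $i$ lies in $\mathcal L_1$. That point must be $a$, so $G_1(i)=x$. This proves (5).

Take $m=\lceil x/\delta\rceil$. Then $K^{+,m}\ge\max(\bar F,G)$, with an excess of at most $\delta$ in the second coordinate and none in the first. Thus $\mathrm{cost}^+(m)\le H(\gamma)+\delta$.

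*Case 2: $\mathcal L_0\ne\emptyset$.* Lemma 2(a) and (c) give $G_0\ge\bar F_0$. Let $b=\min\mathcal L_0$.

- For $i<b$, Lemma 2(a) gives $e_0(i)=0$. By (4), $\min(\bar F_1(i),G_1(i))=\min(\bar F_1(i),P(i))$.
- For $i>b$, Lemma 2(a) and (d) give $G_1(i)\ge\bar F_1(i)$.
- At $b$ we have $\bar F_0(b)<G_0(b)\le\gamma_0$, so $\bar F_0=F_0$ through $b$. The increments of $G_0$ through $b$ are then at least those of $F_0$, so $G_1(b)\ge P(b)$.

Thus $K^{-,b+1}\le\min(\bar F,G)$, with equality except in one coordinate at $i=b$. It follows that $\mathrm{cost}^-(b+1)\le H(\gamma)+2\delta$. $\square$

### 3.3 Rounding approximate potentials

A *potential* is a nondecreasing sequence $0=\phi_0\le\dots\le\phi_N$. Write $\phi_i'=(\phi_{i+1}-\phi_i)/\delta$, and define
$$G[\phi](i)=\big((1-t_i)\phi_i'+\phi_i,\ \ t_i\phi_i'-\phi_i\big)\qquad(0\le i<N).$$
Equivalently, $G[\phi](i)=(\ell(1),-\ell(0))$, where $\ell$ is the line through $(t_i,\phi_i)$ and $(t_{i+1},\phi_{i+1})$. We will repeatedly use the following fact.

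> $(\ast)$ Among lines $\ell$ through a fixed point with abscissa in $[0,1]$, both $\ell(1)$ and $-\ell(0)$ are nondecreasing in the slope.

The potential of $\nu$ is $\phi_i=\sum_j\nu_j\max(t_i-t_j,0)$. It satisfies $G[\phi](i)=G^\nu(i)$ for $i<N$, and $\phi_N=z(G^\nu(N))$. Conversely, every *convex* potential comes from some $\nu\ge0$. The potential determines $\nu_0,\dots,\nu_{N-1}$, which sum to $\phi'_{N-1}$, and leaves $\nu_N$ free.

The next lemma does not require convexity.

**Lemma 4** (Rounding). *Let $K=K^{\sigma,m}$ and $\kappa\ge0$. Suppose that a potential $\phi$ satisfies $\sigma(z-\phi_N)\le\kappa$, and $\sigma(G[\phi](i)-K(i))\le\kappa$ in both coordinates for all $i<N$. Then $H(\gamma)\le\mathrm{cost}^\sigma(m)+O(\kappa)$.*

*Proof.* The greatest convex minorant $\phi^\circ$ of $\phi$ is a potential with the same endpoints. Between consecutive contact indices $a<b$ it is linear, with slope at most $\phi_a'$ and at least $\phi_{b-1}'$. By $(\ast)$,
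$$G[\phi](b-1)\le G[\phi^\circ](i)\le G[\phi](a)\qquad(a\le i<b).$$
Since $K$ is nondecreasing, $\phi^\circ$ also satisfies the hypotheses. We may therefore assume that $\phi$ is convex.

Next we construct $\nu\ge0$ such that $\sigma(G^\nu(i)-K(i))\le\kappa$ for $i<N$, and such that $\gamma^\circ=G^\nu(N)$ is within $O(\kappa)$ of $\gamma$.

Suppose $\sigma=+$. Scale $\phi$ down, if necessary, so that $\phi_N\in[z-\kappa,z]$. This preserves the upper bounds on $G[\phi]$. The corresponding $\nu$ has $G_1^\nu(N-1)\le\gamma_1+\kappa$. Choose $\nu_N$ so that $\gamma_1^\circ=\gamma_1+\kappa$. Since $z(\gamma^\circ)=\phi_N$, this $\nu$ is as required.

Suppose $\sigma=-$. Let $\gamma^\circ=(\gamma_0+2\kappa,\gamma_1)$ and $\ell(t)=t\gamma_0^\circ-(1-t)\gamma_1^\circ$. Then $\ell(0)\le0$ and $\ell(t_N)=z+\kappa\ge\phi_N$. Replace $\phi_i$ by $\max(\phi_i,\ell(t_i))$. The result is a convex potential that agrees with $\ell$ on a final block of indices and is unchanged before that block.

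On the segment entering the block, $G[\phi]$ can only increase, by $(\ast)$. Within the block, it equals $\gamma^\circ\ge K$. The last slope is at most $\gamma_0^\circ+\gamma_1^\circ$, so we can choose $\nu_N$ to make this the total mass of $\nu$. Together with $\phi_N=z(\gamma^\circ)$, this gives $G^\nu(N)=\gamma^\circ$.

In both cases, $\sigma(K-\bar F)\ge0$ implies
$$|\bar F_y-G_y^\nu|\le\sigma(2K_y-\bar F_y-G_y^\nu)+2\kappa.$$
Summing and applying (1) to $\gamma^\circ$, we obtain
$$H(\gamma^\circ)\le\langle F-\bar F\rangle+\langle\bar F-G^\nu\rangle\le\mathrm{cost}^\sigma(m)+O(\kappa).$$
The Lipschitz bound of Lemma 1 finishes the proof. $\square$

### 3.4 Reduction to sweeps

Apart from an estimate of $p$, our reduction accesses the data only through the following primitive.

**Definition 2** (Sweep). A *sweep* is a list of functions $\psi_i:\mathbb R^3\times\mathbb R\to\mathbb R$, for $1\le i<N$, such that each $\psi_i(\cdot,s)$ is $\frac1i$-Lipschitz in $\ell_\infty$. A *run* is a sequence $s_1=0,s_2,\dots,s_N$, and its *output* is $s_N$. The run is *accurate* if there are vectors $Z'(i)$ with $\|Z'(i)-Z(i)\|_\infty\le\delta$ such that
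$$\Big|s_j-\sum_{i=1}^{j-1}\psi_i(Z'(i),s_i)\Big|\le\delta\qquad\text{for all }j\le N.$$

The summands are evaluated along the run itself. An accurate run therefore need not be close to the exact solution of the recurrence $s_{i+1}=s_i+\psi_i(Z(i),s_i)$.

**Lemma 5.** *The outputs of accurate runs of $O(L)$ adaptively chosen sweeps determine $H(\gamma)$ to within $O(\delta)$.*

*Proof.* Each coordinate of $K(i)=K^{\sigma,m}(i)$ is an explicit $1$-Lipschitz function of $Z(i)$. Write $K(i;X)$ for the same formula evaluated at $X\in\mathbb R^3$.

The quantity $\mathrm{cost}^\sigma(m)+\sigma z$ has the form $\delta\sum_{i=1}^{N-1}c_i(Z(i))$, where each $c_i$ is $8$-Lipschitz. So the sweep $\psi_i(X,s)=\frac\delta8c_i(X)$ estimates $\mathrm{cost}^\sigma(m)$ to within $O(\delta)$.

Let $\mathrm{opt}_+=\min$ and $\mathrm{opt}_-=\max$. To *test* $(\sigma,m)$, run the sweep
$$\psi_i(X,s)=\delta\max\left(0,\ \mathrm{opt}_\sigma\left\{\frac{K_0(i;X)-s+2\sigma\delta}{1-t_i},\ \frac{K_1(i;X)+s+2\sigma\delta}{t_i}\right\}\right),$$
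and accept if $\sigma(s_N-z)\ge-\delta$. The Lipschitz constant in $X$ is at most $\delta/t_i=1/i$, as required.

For an accurate run, define a potential by $\phi_0=0$ and $\phi_j=\sum_{i=1}^{j-1}\psi_i(Z'(i),s_i)$. For $c\ge0$, put
$$\Phi_i^c(s)=s+\delta\max\left(0,\ \mathrm{opt}_\sigma\left\{\frac{K_0(i)-s+\sigma c}{1-t_i},\ \frac{K_1(i)+s+\sigma c}{t_i}\right\}\right).$$
This function is nondecreasing in $s$, because $\delta\le1-t_i$. Replacing $(Z'(i),s_i)$ by $(Z(i),\phi_i)$ changes each numerator in $\psi_i$ by at most $2\delta$. Hence
$$\sigma\Phi_i^0(\phi_i)\le\sigma\phi_{i+1}\le\sigma\Phi_i^{4\delta}(\phi_i)\qquad(1\le i<N).\tag{6}$$

*Completeness.* Suppose a feasible $\nu$ has $\sigma(K-G^\nu)\ge0$, and let $\phi^*$ be its potential. Rearranging these inequalities and using $\phi^{*\prime}_i\ge0$ gives $\sigma\phi_{i+1}^*\le\sigma\Phi_i^0(\phi_i^*)$ for $i\ge1$. Also $\sigma\phi_1^*\le0=\sigma\phi_1$, where for $\sigma=+$ we use $K(0)=0$. By (6) and induction, $\sigma\phi_i^*\le\sigma\phi_i$ for all $i$. Since $\phi_N^*=z$, the test accepts.

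*Soundness.* We claim that $\sigma(G[\phi](i)-K(i))\le4\delta$ for all $i<N$. At $i=0$, both $G[\phi]$ and $K$ vanish. For $i\ge1$, the claim follows from the right inequality in (6), unless $\sigma=+$ and $\phi_i'=0$. In that case $(\ast)$ gives $G[\phi](i)\le G[\phi](i-1)$, and we conclude by induction, since $K$ is nondecreasing. If the test accepts, then $\sigma(z-\phi_N)\le2\delta$. Lemma 4 now gives $H(\gamma)\le\mathrm{cost}^\sigma(m)+O(\delta)$.

*Search.* For each sign, test $m=2N$, and discard the sign if the test rejects. Otherwise, bisect to find an accepted $m$ such that $m=0$ or $m-1$ was rejected. Estimate its cost, and return the smallest estimate over the surviving signs.

Let $(\sigma^*,m^*)$ be given by Lemma 3. By completeness, every test of $(\sigma^*,m)$ with $m\ge m^*$ accepts. So $\sigma^*$ survives, and its search ends at some $m\le m^*$, whose cost is at most $H(\gamma)+2\delta$. By soundness, every accepted pair costs at least $H(\gamma)-O(\delta)$. $\square$

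To optimize over $\gamma$, we use the standard observation that ternary search does not accumulate errors.

**Lemma 6.** *Let $f$ be convex and $O(1)$-Lipschitz on an interval of length at most $1$. Given evaluations with error at most $\eta$, where $\eta\ge\delta$, one can estimate $\min f$ to within $O(\eta)$ using $O(L)$ evaluations and $O(1)$ stored numbers.*

*Proof.* Evaluate $f$ at the trisection points $x_1<x_2$, and discard the outer third next to the larger reported value. Repeat $O(L)$ times, and return the smallest value reported. This is at least $\min f-\eta$.

Fix a minimizer $x^*$. If it is never discarded, we eventually query within $\delta$ of it. Otherwise, consider the step that discards it, say with $x^*<x_1$. Then $f(x_2)-f(x_1)\le2\eta$ and $x_1-x^*\le x_2-x_1$. Convexity gives $f(x_1)-f(x^*)\le2\eta$. $\square$

**Proposition 1.** *There is a deterministic algorithm with $O(L)$ bits of memory that behaves as follows. It receives a probability vector $\hat p$, specified by $O(L)$ bits, and requests at most $Q=O(L^3)$ sweeps, each for $\mathcal D$ or its reflection. If $\|\hat p-p\|_\infty\le\delta$ and all runs are accurate, it outputs $\underline{\mathsf{dCE}}^U(\mathcal D)\pm O(\delta)$.*

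*Proof.* The vertices $(\rho,0)$, $(p_0,0)$, and $(p_0,p_0-\rho)$ of $T(p)$ are Lipschitz in $p$. By Lemma 1, replacing $p$ by $\hat p$ on the right of (2) changes the value by $O(\delta)$.

Minimize that expression by two nested applications of Lemma 6, evaluating $H$ and $H'$ by Lemma 5. The minimum over $\gamma_1$ is convex in $\gamma_0$. It is also $O(1)$-Lipschitz, because the endpoints of the range of $\gamma_1$ are Lipschitz in $\gamma_0$. There are $O(L^2)$ evaluations, each using $O(L)$ sweeps. At any time the algorithm stores $O(1)$ rationals of $O(L)$ bits. $\square$

## 4 Sweeps in small space

In this section we implement Definition 2. Section 4.1 sets up the parts shared by the two models. Section 4.2 treats independent samples, and Section 4.3 treats worst-case streams. We describe everything for $\mathcal D$, and handle its reflection identically.

### 4.1 Anchors and precision

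For $v<\frac12$, let $\zeta(v,y)\in[0,1]^3$ be the vector $(1-y,\ y,\ (1-y)\frac v{1-v})$, with its last coordinate rounded down to a multiple of $\frac\delta2$. Let $\widetilde Z(i)=\mathbb E[\zeta\,\mathbb 1(v\le t_i)]$. Then $\|\widetilde Z(i)-Z(i)\|_\infty\le\frac\delta2$.

Fix an integer $k\ge1$, and let $\lambda=L/k$. Give each index $1\le i<N$ the weight $2^{-\lfloor\log_2i\rfloor}\ge1/i$. These weights sum to $L$. Declare $0$ an *anchor*. Then scan upward, declaring an index an anchor whenever it brings the weight accumulated since the previous anchor above $\lambda$. There are at most $k$ anchors.

Let $\alpha(i)$ be the last anchor up to $i$, and set
$$I_i=(t_{\alpha(i)},t_i],\qquad\mu_i=\Pr[v\in I_i],\qquad W_i=\mathbb E[\zeta\,\mathbb 1(v\in I_i)]=\widetilde Z(i)-\widetilde Z(\alpha(i)).$$
For a fixed $v$, the indices $i$ with $v\in I_i$ lie in one block of consecutive non-anchors. Therefore
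$$\sum_{i=1}^{N-1}\frac{\mu_i}{i}\le\lambda.\tag{7}$$

Both implementations set $s_{i+1}=s_i+Y_i$, where $Y_i$ is a random estimate of $\psi_i(Z'(i),s_i)$. Each $Y_i$ will be a value $\psi_i(X,s_i)$ with $X$ bounded, plus polynomially many corrections of magnitude $\mathrm{poly}(N)$.

The sweeps of Lemma 5 satisfy $|\psi_i(X,s)|\le(|s|+O(1))/i$ for bounded $X$. Since $\prod_{i<N}(1+\frac1i)=N$, we always have $|s_i|\le\mathrm{poly}(N)$. So $O(L)$-bit fixed-point registers suffice to keep the total rounding error of a run below $\frac\delta4$.

**Lemma 7.** *Suppose that, conditioned on the past, $Y_i$ has bias at most $\beta_i$ as an estimate of $\psi_i(Z'(i),s_i)$, and variance at most $V_i$. Suppose also that $\|Z'(i)-Z(i)\|_\infty\le\delta$ for all $i$, and that $\sum_i\beta_i\le\frac\delta4$. Then the run is accurate except with probability $4\delta^{-2}\sum_iV_i$.*

*Proof.* The centered increments form a martingale. By Doob's inequality, its absolute value ever exceeds $\frac\delta2$ with probability at most $4\delta^{-2}\sum_iV_i$. Bias and rounding each contribute at most $\frac\delta4$. $\square$

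### 4.2 Testing from independent samples

**Theorem 4.** *Let $\varepsilon\in(0,\frac12)$, and let $k\ge1$ be an integer. There is an algorithm that estimates $\underline{\mathsf{dCE}}(\mathcal D)$ to within $\varepsilon$ with probability at least $\frac23$, using $O(k\log\frac1\varepsilon)$ bits of memory and*
$$O\left(\frac1{\varepsilon^2}\Big(1+\frac{\log^{10}(1/\varepsilon)}{k}\Big)\right)$$
*independent samples from $\mathcal D$.*

*Proof.* Use the first $O(\delta^{-2})$ samples to form empirical estimates $\hat p$ of $p$, and $\widehat Z(a)$ of $\widetilde Z(a)$ at every anchor $a$.

With probability $0.9$, all these estimates have error at most $\frac\delta2$, however large $k$ is. For $p$, $F_0$, and $F_1$, this follows from the Dvoretzky–Kiefer–Wolfowitz inequality applied to $v+2y$. The third coordinate integrates a nondecreasing $[0,1]$-valued weight against $F_0$. Summation by parts bounds its error by twice the uniform error in $F_0$.

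Condition on this event, and set $Z'(i)=\widehat Z(\alpha(i))+W_i$. At step $i$ of a sweep, let $g(W)=\psi_i(\widehat Z(\alpha(i))+W,\ s_i)$. We need to estimate $g(W_i)$.

Put $\Lambda=4L+10$. Draw a level $\ell\ge0$ with probability $2^{-\ell-1}$. If $\ell>\Lambda$, set $Y=g(0)$. Otherwise, read $2^\ell$ fresh samples. Let $A_\ell$ be the average of $\zeta\,\mathbb 1(v\in I_i)$ over these samples, and let $A_{\ell-1}$ be the average over their first half, with $A_{-1}=0$. Set
$$Y=g(0)+2^{\ell+1}\big(g(A_\ell)-g(A_{\ell-1})\big).$$
This uses $O(L)$ bits, and $(\Lambda+1)/2$ samples in expectation.

For every $\ell\ge-1$, we have $\mathbb E\|A_\ell-W_i\|_\infty^2\le3\mu_i2^{-\ell}$. The expectation of $Y$ telescopes to $\mathbb E\,g(A_\Lambda)$. Hence its bias is at most $\sqrt3\cdot2^{-\Lambda/2}/i$, and these bounds sum to less than $\frac\delta4$. Its variance is at most
$$\sum_{\ell=0}^\Lambda\frac{2^{\ell+1}}{i^2}\,\mathbb E\|A_\ell-A_{\ell-1}\|_\infty^2=O\Big(\frac{L\mu_i}{i^2}\Big).$$

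Let $Y_i$ be the average of $\lceil M/i\rceil$ independent copies of $Y$, generated one after another. By (7), $\sum_iV_i=O(L\lambda/M)$. For a suitable
$$M=\Theta(QL\lambda/\delta^2)=O(L^5N^2/k),$$
Lemma 7 shows that each run fails with probability at most $\frac1{10Q}$. When none fails, Proposition 1 gives the required estimate.

The expected number of samples used by all the sweeps is
$$O\big(QL(N+ML)\big)=O\big(L^4N+L^{10}N^2/k\big).$$
Abort if the count exceeds ten times this bound. The total failure probability is at most $0.3$. Since $L^4N=O(N^2)$, the sample bound follows. The memory consists of $O(k)$ registers of $O(L)$ bits. $\square$

**Corollary 1.** *Let $0\le\varepsilon_2<\varepsilon_1\le1$ and $\varepsilon=(\varepsilon_1-\varepsilon_2)/3$. The $(\varepsilon_1,\varepsilon_2)$-tolerant calibration testing problem can be solved with $O(\log\frac1\varepsilon)$ bits and $O(\varepsilon^{-2}\log^{10}\frac1\varepsilon)$ samples. It can also be solved with $O(\log^{11}\frac1\varepsilon)$ bits and $O(\varepsilon^{-2})$ samples.*

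*Proof.* Apply Theorem 4 with $k=1$ or $k=\lceil\log^{10}\frac1\varepsilon\rceil$, and compare the estimate with $(\varepsilon_1+\varepsilon_2)/2$. $\square$

### 4.3 Testing in worst-case order

Now let $\mathcal D$ be the empirical distribution of a fixed stream $(v_1,y_1),\dots,(v_n,y_n)$. The sweeps are chosen only after the stream has ended, so we build a sketch that does not depend on them.

**Theorem 5.** *For $\varepsilon\in(0,\frac12)$, there is a one-pass algorithm that, on every stream of length $n$, estimates $\underline{\mathsf{dCE}}(\mathcal D)$ to within $\varepsilon$ with probability at least $\frac23$. It uses*
$$O\Big(\varepsilon^{-2/3}\log^{8/3}\tfrac1\varepsilon\cdot\log\tfrac n\varepsilon\Big)$$
*bits of memory.*

*Proof.* Maintain exactly the vector $p$ and the values of $\widetilde Z$ at the anchors. Take $Z'=\widetilde Z$, and write $\zeta_j=\zeta(v_j,y_j)$. Set
$$M=\lceil40Q\lambda/\delta^2\rceil,\qquad\pi_i=\min\Big(1,\frac M{ni}\Big).$$

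When item $j$ arrives, consider each $i$ with $v_j\in I_i$. Independently with probability $\pi_i$, open a *counter* that stores $i$, $\zeta_j$, and the suffix sum
$$A_{ij}=\frac1n\sum_{j'>j}\zeta_{j'}\mathbb 1(v_{j'}\in I_i).$$
By (7), the expected number of counters is $\sum_in\mu_i\pi_i\le M\lambda$. Keep $Q$ independent copies of this construction, and use a new copy for each sweep.

At step $i$ of a sweep, let $g(W)=\psi_i(\widetilde Z(\alpha(i))+W,\ s_i)$, and set
$$Y_i=g(0)+\frac1{\pi_i}\sum_{j:\ (i,j)\text{ opened}}\Big(g\big(A_{ij}+\tfrac1n\zeta_j\big)-g(A_{ij})\Big).$$
The function $g$ depends only on earlier copies and on this copy's coins for smaller indices. It is therefore independent of the coins for index $i$.

Summed over all $j$ with $v_j\in I_i$, the differences telescope to $g(W_i)-g(0)$. So $Y_i$ is conditionally unbiased. Each difference is at most $\frac1{ni}$ in absolute value, so the conditional variance is at most
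$$n\mu_i\cdot\frac{1-\pi_i}{\pi_i}\cdot\frac1{(ni)^2}\le\frac{\mu_i}{Mi}.$$
By (7) and Lemma 7, each run fails with probability at most $4\lambda/(M\delta^2)\le\frac1{10Q}$. Proposition 1 then gives the estimate.

Choose $k=\lceil N^{2/3}L^{8/3}\rceil$. The expected total number of counters is
$$O(QM\lambda)=O(L^8N^2/k^2)=O(k).$$
Abort if the number exceeds ten times this bound. The total failure probability is at most $0.2$. Each counter and each anchor takes $O(\log(nN))$ bits. $\square$

For comparison, making every index an anchor removes the need for counters. This gives the deterministic histogram algorithm, with $O(\varepsilon^{-1}\log\frac n\varepsilon)$ bits.

## 5 Space lower bounds

In this section we show that both bounds of Section 4.3 are optimal up to logarithmic factors. We do so by embedding Hamming distance exactly into $\underline{\mathsf{dCE}}$.

Fix an integer $d\ge1$, and let $\omega=\frac1{16d}$. For $x,x'\in\{0,1\}^d$ and $1\le j\le d$, define
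$$a_j=\tfrac18+(2j-2+x_j)\omega,\qquad b_j=\tfrac18+(2j-2+x_j')\omega.$$
These points lie in $[\frac18,\frac14-\omega]$. The distribution $\mathcal D_{x,x'}$ puts mass $\omega(1-a_j)/a_j$ on each $(a_j,0)$, mass $\omega$ on each $(b_j,1)$, and the remaining mass on $(0,0)$. The first two groups have total masses at most $\frac7{16}$ and $\frac1{16}$.

**Lemma 8.** $\underline{\mathsf{dCE}}(\mathcal D_{x,x'})=\omega^2\|x-x'\|_1$.

*Proof.* Moving the ones at $b_j$ to $a_j$, for every $j$, gives a calibrated distribution at the stated cost.

For the lower bound, let $r_1(t)$ be the distance from $t$ to $\{0,a_1,\dots,a_d\}\cup[\frac14,1]$. Let $r_0(t)=-\frac t{1-t}r_1(t)$ on $[0,\frac14]$, and $r_0=0$ elsewhere. The function $r_1$ is $1$-Lipschitz and at most $\frac18$. Hence $r_0$ has Lipschitz constant at most $\frac13+\frac18\cdot\frac{16}9<1$.

For any triple as in Definition 1, we have $\mathbb E\,r_y(u)=\mathbb E[(1-u)r_0(u)+ur_1(u)]=0$. Therefore
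$$\mathbb E|u-v|\ge\mathbb E\,r_y(v)=\omega\sum_jr_1(b_j)=\omega^2\|x-x'\|_1.\qquad\square$$

We use two communication lower bounds. First, deciding whether $\|x-x'\|_1\ge\frac d2+\sqrt d$ or $\|x-x'\|_1\le\frac d2-\sqrt d$ with probability $\frac23$ requires $\Omega(d)$ bits, with any number of rounds [CR12]. Second, deciding equality deterministically on a set of size $2^{\Omega(d)}$ requires $\Omega(d)$ bits, by the fooling-set bound.

**Theorem 6.** *Let $\varepsilon$ be sufficiently small, and let $n\ge\varepsilon^{-2}$. Suppose a $q$-pass algorithm estimates $\underline{\mathsf{dCE}}$ to within $\varepsilon$, with probability at least $\frac23$, on every stream of length $n$. Then it uses $\Omega(\varepsilon^{-2/3}/q)$ bits. If it is deterministic, it uses $\Omega(\varepsilon^{-1}/q)$ bits.*

*Proof.* Alice holds $x$ and creates the items $(a_j,0)$. Bob holds $x'$ and creates the items $(b_j,1)$. They round the prescribed masses down to multiples of $\frac1n$, and pad with copies of $(0,0)$ to lengths $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.

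The resulting empirical distribution is within total variation distance $2d/n$ of $\mathcal D_{x,x'}$. If $d\le\frac1{4\varepsilon}$, Fact 1 shows that $\underline{\mathsf{dCE}}$ changes by at most $4d/n\le\varepsilon$. By Lemma 8, an algorithm with $S$ bits yields a protocol with $O(qS)$ bits that estimates $\|x-x'\|_1/(256d^2)$ to within $2\varepsilon$.

For the randomized bound, take $d=\lfloor(600\varepsilon)^{-2/3}\rfloor$. Then $\sqrt d/(256d^2)>2\varepsilon$, so the protocol solves the gap problem above. Hence $qS=\Omega(d)$.

For the deterministic bound, take $d=\lfloor1/(5000\varepsilon)\rfloor$. Restrict the inputs to a code of size $2^{\Omega(d)}$ and minimum distance at least $d/4$. Since $1/(1024d)>4\varepsilon$, the protocol decides equality. Again $qS=\Omega(d)$. $\square$

Both reductions use the algorithm only to decide between two thresholds that are at least $2\varepsilon$ apart. The same lower bounds therefore hold for tolerant testing of a dataset at those thresholds. Together with Theorem 4, this gives an exponential separation in memory between independent samples and worst-case order.

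## References

[ABIS19] J. Acharya, S. Bhadane, P. Indyk, and Z. Sun. Estimating entropy of distributions in constant space. NeurIPS, 2019.

[AMNW22] M. Aliakbarpour, A. McGregor, J. Nelson, and E. Waingarten. Estimation of entropy in constant space with improved sample complexity. NeurIPS, 2022.

[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.

[BC25] D. Basu and D. Chanda. Sublinear algorithms for Wasserstein and total variation distances: Applications to fairness and privacy auditing. arXiv:2503.07775.

[BG15] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.

[BGHN23] J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. A unifying theory of distance from calibration. STOC, 2023.

[CR12] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

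[DGKR19] I. Diakonikolas, T. Gouleakis, D. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. COLT, 2019.

[Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[GSTT26] P. Gopalan, K. Stavropoulos, K. Talwar, and P. Tankala. The importance of being smoothly calibrated. arXiv:2603.16015.

[HHW25] J. Hartline, L. Hu, and Y. Wu. A perfectly truthful calibration measure. Preprint, 2025.

[HJTY24] L. Hu, A. Jambulapati, K. Tian, and C. Yang. Testing calibration in nearly-linear time. arXiv:2402.13187.

[Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

[Ngu25] K. Nguyen. Streaming sliced optimal transport. arXiv:2505.06835.

[Qia26] M. Qiao. Computational and statistical hardness of calibration distance. arXiv:2603.18391.

[RG15] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

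[Ste90] G. Stengle. Numerical methods for systems with measurable coefficients. *Applied Mathematics Letters*, 1990.

[WY26] Z. Wang and X. Yang. Sharp integrality gaps in calibration distance. arXiv:2610.05679.
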